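# Doubly Logarithmic Bounds for Truthful Welfare Maximization in Congestion Games with Positive Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider congestion games in which every player has non-negative values for sharing one of $m$ facilities with given sets of at most $r$ other players. Here $r$ is fixed, and players may be left unassigned. When the values are public, de Keijzer and Schäfer approximate the social welfare within a factor $r+1$. We ask what can be achieved when the values are private.

We give a truthful-in-expectation mechanism with payments that runs in expected polynomial time and has approximation ratio $O((\log\log m)^r)$. Unless $\mathsf{NP}=\mathsf{RP}$, this is optimal up to a factor depending only on $r$, in two senses. It is optimal among maximal-in-distributional-range (MIDR) mechanisms. It is also optimal among all truthful-in-expectation mechanisms if one agent is allowed to own all the players. Whether non-MIDR mechanisms can do better when every agent owns one player remains open.

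For combinatorial auctions with $m$ bidders and hypergraph valuations of fixed rank $k\ge2$, it follows that the best ratio of an efficient MIDR mechanism is $\Theta((\log\log m)^{k-1})$, again unless $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

In a congestion game with positive externalities, $n$ players are placed on $m$ facilities, and the value of a facility to a player depends on who else is there. De Keijzer and Schäfer [15] studied these games from the viewpoint of a central authority that wants to maximize the social welfare. They obtained a 2-approximation for pairwise externalities and an $(r+1)$-approximation for externalities on sets of $r$ players.

An authority can use these algorithms only if it knows the externalities. Usually they are known to the players, or to the organizations to which the players belong. For example, a cloud provider places machines on servers, but only the tenants know how much they gain from having certain machines together. The authority must then ask for the values and make honest answers worthwhile.

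The VCG mechanism does this, but it has to solve an NP-hard problem exactly. Replacing the exact solution by an approximation generally destroys truthfulness. We study how much of the centralized guarantee survives when both truthfulness and polynomial running time are required.

**Our Contributions.** Throughout, $r$ is fixed, the mechanism may charge payments, and it may leave players unassigned.

We first give a truthful-in-expectation mechanism with approximation ratio $O((\log\log m)^r)$ and expected polynomial running time (Theorem 1). The ratio does not depend on $n$, and it is $O(\log\log m)$ for pairwise externalities. The mechanism is *maximal in distributional range* (MIDR): it optimizes exactly over a fixed set of lotteries. It is therefore truthful however the private values are divided among agents, and in particular when every player is a separate agent.

We then prove a matching lower bound, assuming $\mathsf{NP}\ne\mathsf{RP}$ (Theorem 2). Every efficient MIDR mechanism has ratio $\Omega((\log\log m)^r)$. The same holds for every efficient truthful-in-expectation mechanism when a single agent owns all players. Thus, in the model where agents may own arbitrary groups of players, the best truthful ratio is
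$$\Theta\big((\log\log m)^r\big),$$
whereas the ratio without incentives is at most $r+1$. The lower bound does not cover non-MIDR mechanisms designed only for one player per agent.

Both proofs rest on the same trade-off. Rounding a fractional assignment may offer a player too many facilities. By giving up a factor $O(\lambda^r)$ in welfare, this overload can be made as unlikely as $O(2^{-\lambda})$. Our mechanism adds curvature of order $1/\mathrm{polylog}(m)$ to the expected welfare. For $\lambda$ of order $\log\log m$, this keeps the expected welfare exactly concave despite the overloads. Conversely, we show that an efficient truthful mechanism with ratio $\lambda^r/6$ must improve its performance by $2^{-O(\lambda)}$ at every level of a tree of facilities. The tree has $\Omega((\log m)/\lambda)$ levels, which forces $\lambda=\Omega(\log\log m)$.

We also treat three variations. If agents may gain an $\varepsilon$ fraction of their maximum value by lying, the best ratio in the group model becomes $\Theta(\min\{\log\log m,\log(1/\varepsilon)\}^r)$. Under a stronger complexity assumption, the lower bound also holds with $n$ in place of $m$. Finally, we determine the best MIDR ratio for combinatorial auctions with hypergraph valuations.

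**Related Work.** Blumrosen and Dobzinski [5] gave approximation algorithms and truthful mechanisms for congestion games with anonymous externalities. Allocation with positive network externalities was also studied by Bhalgat, Gollapudi and Munagala [4] and by Etesami [12].

The closest work is by Abraham, Babaioff, Dughmi and Roughgarden [1]. They consider the same welfare functions, with facilities as bidders and players as goods. In our notation, they give a non-truthful $(r+1)$-approximation and an MIDR mechanism with ratio $O(\log^{r+1}n)$. The latter is the best previous guarantee that we know of for our model. They ask whether truthful mechanisms can match the non-truthful ratio, and Theorem 2 shows that MIDR mechanisms cannot. They also explain why the decomposition technique of Lavi and Swamy [17] does not apply to their algorithm, and remark that convex rounding seems unsuited to valuations with complements.

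Our mechanism does use the convex rounding framework of Dughmi, Roughgarden and Yan [10], together with their idea of sampling exactly by refining the precision adaptively. Shared random thresholds go back to Kleinberg and Tardos [16]. Independent thinning to resolve conflicts appears in Dobzinski, Fu and Kleinberg [8] and in [1]. Our contribution here is a rounding scheme whose exact assignment probabilities are concave.

The lower bound uses Feige's partition system [13]. Multiple coverage in such systems was studied by Barman, Fawzi, Ghoshal and Gürpınar [3]. Amplifying a small gain over many levels is due to Dughmi and Vondrák [11] and Dobzinski and Vondrák [9], who treat submodular valuations. The latter paper also applies Feige's reduction to public projects. Lower bounds that use a single agent appear in [6, 9, 11].

## 2 Preliminaries

Fix $r\ge1$ and put $k=r+1$. Let $N=[n]$ be the set of players and $E=[m]$ the set of facilities, where $m\ge4$. We write $\log$ for the binary logarithm. Constants in asymptotic notation may depend on $r$.

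An *$r$-generalized congestion game with positive externalities* [15] specifies rational values $v_{iTe}\ge0$ for all $i\in N$, $e\in E$ and $T\subseteq N\setminus\{i\}$ with $|T|\le r$. A *profile* is a vector $s\in(E\cup\{\bot\})^N$, where $s_i=\bot$ means that $i$ is unassigned. Write $S_e=\{i:s_i=e\}$. A player $i\in S_e$ has utility $\sum_{T\subseteq S_e\setminus\{i\},\,|T|\le r}v_{iTe}$, and an unassigned player has utility $0$. The social welfare is
$$\Pi(s)=\sum_{e\in E}\ \sum_{1\le|T|\le k}w_{T,e}\,\mathbf 1[T\subseteq S_e],\qquad w_{T,e}=\sum_{i\in T}v_{i,T\setminus\{i\},e}.\tag{1}$$
Conversely, every function of the form (1) with $w\ge0$ is the welfare of a game: attribute $w_{T,e}$ to the first player of $T$. We use this convention whenever we describe a game by its welfare function.

The values $v_{iTe}$ are divided among *agents* by a publicly known partition, the *ownership structure*. An agent knows its own values, and its value for a profile is the part of (1) that they contribute. For instance, every agent may own the values of one player, or of a group of players. We speak of a *single owner* if one agent owns all values.

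A *mechanism* maps reported values to a random profile and to payments. An agent's payoff is its true value minus its payment. The mechanism is *truthful* (in expectation) if reporting the true values maximizes each agent's expected payoff, whatever the others report. It is *$\varepsilon$-truthful* if a false report raises an agent's expected payoff by at most $\varepsilon$ times its maximum true value over all profiles. It has *ratio* $\alpha$ if its expected welfare under truthful reports is at least $OPT/\alpha$. It is *efficient* if it runs in expected polynomial time.

A mechanism is *MIDR* [7] if it samples from a distribution that maximizes the expected reported welfare over a set of distributions that does not depend on the reports. Such an allocation rule can be made truthful for every ownership structure. Let $s$ be its output, let $s^a$ be its output when the reports of agent $a$ are replaced by zero, and charge
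$$\Pi_{-a}(s^a)-\Pi_{-a}(s)\tag{2}$$
to agent $a$. Here $\Pi_{-a}$ is the reported value of the other agents. The expected payoff of $a$ is then the expectation of its true value plus $\Pi_{-a}(s)$, minus a term that it cannot influence. A truthful report maximizes this quantity.

## 3 A Convex Rounding Mechanism

We first fix some parameters. Let
$$\tau=\frac1{\lceil\log m\rceil}\le\frac12,\qquad\sigma=\frac{\tau^2}{64k}.$$
Let $\lambda\ge2$ be the least integer with $2^\lambda\ge5120\,k^3\lambda^2/\tau^3$, so that $\lambda=O(\log\log m)$. Put $\delta=1/(7\lambda)$ and $\beta=k2^{-\lambda}$. The choice of $\lambda$ gives
$$10k\beta\lambda^2\le\sigma\tau/8.\tag{3}$$

Our fractional assignments form the polytope
$$\mathcal P=\Big\{x\in\mathbb R^{N\times E}:\ x_{ie}\ge\tfrac1{2m}\text{ for all }i,e,\quad\sum_e x_{ie}\le1\text{ for all }i\Big\}.$$
For $x\in\mathcal P$ and $\theta\ge0$, define
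$$y_{ie}=\lambda x_{ie}^{1-\tau},\qquad R_i=\sum_e x_{ie}^{1-\tau},\qquad c_i=\exp\big(\sigma(R_i-2)\big),\qquad\varphi(\theta)=\delta(1+\theta)^{2/k}.$$
By concavity, $R_i\le m^\tau\le2$. Hence $\sum_e y_{ie}\le2\lambda$ and $c_i\le1$.

---

**Algorithm 1.** ROUND$(x)$: a rounding procedure for $x\in\mathcal P$.

1. Independently for each facility $e$, draw $\theta_e\ge0$ with $\Pr[\theta_e\le y]=y/(1+y)$.
2. For each player $i$, let $L_i=\{e:\theta_e\le y_{ie}\}$.
3. Independently for each player $i$:
   - If $|L_i|>4\lambda+2$, leave $i$ unassigned.
   - Otherwise, assign $i$ to at most one facility, choosing $e\in L_i$ with probability $c_i\varphi(\theta_e)$.

---

Step 3 is well defined, because $k\ge2$ and $|L_i|\le4\lambda+2$ imply
$$\sum_{e\in L_i}c_i\varphi(\theta_e)\le\delta\sum_{e\in L_i}(1+y_{ie})\le\delta(6\lambda+2)\le1.$$

For $1\le|T|\le k$, let $\Phi_{T,e}(x)$ be the probability that ROUND$(x)$ assigns all players of $T$ to $e$. The expected welfare is then $F(x)=\sum_{T,e}w_{T,e}\Phi_{T,e}(x)$. Our mechanism runs ROUND$(x^*)$ for a maximizer $x^*$ of $F$ over $\mathcal P$ and charges the payments (2).

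**Theorem 1.** *For every fixed $r$, this mechanism is MIDR and can be implemented exactly in expected polynomial time. It is truthful for every ownership structure and has ratio $28(7\lambda)^r=O((\log\log m)^r)$.*

We start with a formula for $\Phi_{T,e}$. Define
$$A_j(y)=\int_0^y\frac{\varphi(\theta)^j}{(1+\theta)^2}\,d\theta,\qquad G_{T,e}(x)=\Pr\big[\,|L_i\setminus\{e\}|\le4\lambda+1\text{ for all }i\in T\,\big].$$
For $j\le k$ the integrand is positive and non-increasing, so $A_j$ is increasing and concave.

**Lemma 1.** *Let $\mu=\min_{i\in T}x_{ie}$. Then*
$$\Phi_{T,e}(x)=A_{|T|}(\lambda\mu^{1-\tau})\cdot G_{T,e}(x)\cdot\prod_{i\in T}c_i\ \ge\ \frac{\delta^k\lambda}2\,\mu.\tag{4}$$
*The event defining $G_{T,e}$ has probability at least $1-\beta$. This remains true if, for up to two facilities, we prescribe arbitrarily which of the sets $L_i$ contain them.*

*Proof.* All players of $T$ can be assigned to $e$ only if $\theta_e\le\lambda\mu^{1-\tau}$ and the event defining $G_{T,e}$ occurs. That event is independent of $\theta_e$. Given thresholds that satisfy both conditions, the probability is $\prod_{i\in T}c_i\varphi(\theta_e)$. Integrating over $\theta_e$ gives the equality in (4).

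Let $Z$ be the number of facilities in $L_i$ other than $e$ and the prescribed ones. It is a sum of independent indicators with mean at most $2\lambda$, so $\mathbf E[2^Z]\le\exp(2\lambda)\le2^{3\lambda}$. Player $i$ can violate the event only if $Z\ge4\lambda$, which has probability at most $2^{-\lambda}$. A union bound over $T$ proves the last two statements.

For $\theta\le\lambda$ we have $\varphi(\theta)\le1$. Hence $A_j(y)\ge A_k(y)=\delta^ky$ for $y\le\lambda$. Also $\mu^{1-\tau}\ge\mu$ and $G_{T,e}\prod_ic_i\ge(1-\beta)(1-2k\sigma)\ge\frac12$. This gives the inequality in (4). □

The main step is the following lemma, which we prove below.

**Lemma 2.** *Let $c=\sigma\tau\delta^k\lambda/(16m)$. For all $T$ and $e$, the function*
$$\Phi_{T,e}(x)+\frac c2\sum_{i\in T}\sum_{f\in E}x_{if}^2$$
*is concave on $\mathcal P$.*

*Proof (of Theorem 1).* The distributions of ROUND$(x)$ for $x\in\mathcal P$ do not depend on the reports. The mechanism is therefore MIDR and truthful. For an optimal profile $s$, the point $x_{ie}=\frac1{2m}+\frac12\mathbf 1[s_i=e]$ lies in $\mathcal P$. By (4),
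$$F(x^*)\ge F(x)\ge\frac{\delta^k\lambda}4\,OPT=\frac{OPT}{28(7\lambda)^r}.$$

It remains to implement the mechanism. Call a player *active* if it belongs to some $T$ with $w_{T,e}>0$ for some $e$. The function $F$ does not depend on the coordinates of the other players, and we fix those at $1/(2m)$. Let $w_{\min}$ be the least positive weight, if there is one. By Lemma 2, $F$ is strongly concave in the active coordinates. Its maximizer is thus unique, and
$$\|x-x^*\|_2^2\le\frac{2\,(F(x^*)-F(x))}{c\,w_{\min}}.\tag{5}$$

We can evaluate $F$ to $b$ bits in time polynomial in $b$ and the input size. Indeed, $A_j$ has a closed form, and $G_{T,e}$ is computed by a dynamic program over the facilities that records the counts of the players in $T$. This takes at most $(4\lambda+2)^k$ states per facility. Since $x_{ie}\ge1/(2m)$, the Lipschitz constant of $F$ has polynomially many bits. The ellipsoid method maximizes such a concave function over an explicit polytope, up to additive error $2^{-b}$, in time polynomial in $b$ and the input size [14, Section 4.3]. By (5), we can also compute $x^*$ to $b$ bits in such time.

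To sample exactly, write $\theta_e=U_e/(1-U_e)$ with $U_e$ uniform in $[0,1]$. Implement Step 3 with one more uniform variable $U'_i$ per player. The outcome is determined by $O(nm)$ comparisons: $U_e$ against $y_{ie}/(1+y_{ie})$, and $U'_i$ against the partial sums of $c_i\varphi(\theta_e)$ over $e\in L_i$. These sums involve only thresholds $\theta_e\le\lambda$.

Consequently, $b$ bits of $x^*$ and of the uniform variables determine the compared quantities up to $\mathrm{poly}(n,m)2^{-b}$. In every comparison, one side is uniform and independent of the other. The probability that some comparison remains undecided is therefore at most $\mathrm{poly}(n,m)2^{-b}$. We increase $b$ until all comparisons are decided. This samples exactly from ROUND$(x^*)$ in expected polynomial time. Each payment needs one further run. □

To prove Lemma 2, fix $T$, $e$ and a line segment $x(t)=x(0)+td$ in $\mathcal P$. Primes on functions of $t$ denote derivatives with respect to $t$. A *breakpoint* is a value of $t$ at which two non-identical functions $x_{if}(t)$ and $x_{jf}(t)$, with $i,j\in T$, are equal. There are finitely many breakpoints. Put
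$$Q=\sum_{i\in T}\sum_{f\in E}d_{if}^2\,x_{if}^{-1-\tau},\qquad D=\sum_{i\in T}\sum_{f\in E}|d_{if}|\,x_{if}^{-\tau}.$$
By the Cauchy–Schwarz inequality,
$$D^2\le Q\sum_{i\in T}R_i\le2kQ.\tag{6}$$
We need the following bounds on $G=G_{T,e}(x(t))$.

**Lemma 3.** *Between breakpoints, $|G'|\le\beta\lambda D$ and $|G''|\le5k\beta\lambda^2Q$. At a breakpoint, the right derivative of $G$ is at most its left derivative.*

*Proof.* Let $p_{if}=y_{if}/(1+y_{if})$. For $f\ne e$, let $V_f=\{i\in T:f\in L_i\}$. These sets are independent, and they determine the event defining $G$.

Between two consecutive breakpoints we can fix, for each $f$, an order of $T$ by non-increasing $p_{if}$. The set $V_f$ consists of the first $h$ players with probability $p_{(h)f}-p_{(h+1)f}$, where $p_{(0)f}=1$ and $p_{(|T|+1)f}=0$. Thus $G$ is a polynomial in the $p_{if}$ that is affine in the variables of each single facility.

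A first partial derivative of this polynomial is a difference of two probabilities of the event, each with one set $V_f$ prescribed. By Lemma 1, its absolute value is at most $\beta$. A second partial derivative vanishes if both variables belong to the same facility. Otherwise it is an alternating sum of four probabilities in $[1-\beta,1]$, and its absolute value is at most $2\beta$.

Dropping the indices $i,f$, we have
$$|y'|\le\lambda|d|x^{-\tau},\qquad(y')^2\le\lambda y\,d^2x^{-1-\tau},\qquad|y''|\le\tfrac14\lambda d^2x^{-1-\tau}.$$
Since $2y/(1+y)^3\le\frac12$, it follows that
$$|p'|\le\lambda|d|x^{-\tau},\qquad|p''|=\Big|\frac{y''}{(1+y)^2}-\frac{2(y')^2}{(1+y)^3}\Big|\le\lambda d^2x^{-1-\tau}.$$
The chain rule and (6) give $|G'|\le\beta\lambda D$ and
$$|G''|\le\beta\lambda Q+2\beta\lambda^2D^2\le5k\beta\lambda^2Q.$$

Now let $t_0$ be a breakpoint. The probability $G$ is multilinear in the distributions of the sets $V_f$. Its one-sided derivative at $t_0$ is therefore the sum, over $f$, of the one-sided derivatives obtained by letting only the distribution of $V_f$ vary.

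Fix $f$ and condition on all other sets, drawn at $t_0$. Either the event has already failed, or it holds exactly when $V_f$ avoids the set $Z$ of players whose count is already $4\lambda+1$. The conditional probability is thus $0$ or $1-\max_{i\in Z}p_{if}(t)$, where an empty maximum is $0$. In both cases the right derivative is at most the left derivative. Averaging and summing over $f$ completes the proof. □

*Proof (of Lemma 2).* Along the segment, write (4) as $\Phi=g\cdot\exp(\Lambda)$, where
$$g=A_{|T|}(y),\qquad y=\lambda\mu^{1-\tau},\qquad\Lambda=\ln G+\sigma\sum_{i\in T}(R_i-2).$$

Between breakpoints, $\mu$ is affine in $t$. Put $\rho=\mu'/\mu$ and $\kappa=\frac{y}{A_{|T|}(y)}\cdot\frac{dA_{|T|}}{dy}(y)$. Since $A_{|T|}$ is increasing, concave and zero at $0$, we have $0\le\kappa\le1$ and
$$\frac{g'}g=\kappa(1-\tau)\rho,\qquad\frac{g''}g\le-\kappa\tau(1-\tau)\rho^2.$$
Using $2\rho\Lambda'-\tau\rho^2\le(\Lambda')^2/\tau$, we obtain
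$$\frac{\Phi''}\Phi\le\kappa(1-\tau)\big(2\rho\Lambda'-\tau\rho^2\big)+(\Lambda')^2+\Lambda''\le\frac{(\Lambda')^2}\tau+\Lambda''.\tag{7}$$

Next, $|\sum_{i\in T}R_i'|\le D$ and $\sum_{i\in T}R_i''=-\tau(1-\tau)Q\le-\tau Q/2$. Lemma 3, inequality (3) and $G\ge\frac12$ give
$$|\Lambda'|\le(2\beta\lambda+\sigma)D\le2\sigma D,\qquad\Lambda''\le10k\beta\lambda^2Q-\frac{\sigma\tau}2Q\le-\frac38\sigma\tau Q.$$
By (6) and the definition of $\sigma$, we have $(\Lambda')^2/\tau\le8k\sigma^2Q/\tau=\sigma\tau Q/8$. Substituting in (7) yields
$$\Phi''\le-\frac{\sigma\tau}4\,Q\,\Phi\le-c\sum_{i\in T}\sum_{f\in E}d_{if}^2.$$
The last step uses $x_{if}\le1$ and the bound $\Phi\ge\delta^k\lambda/(4m)$ from (4).

At a breakpoint, all factors of $\Phi$ are positive and continuous. The derivative of $g$ can only jump downwards, because $g$ is a smooth increasing function of a minimum of affine functions. The same holds for $G$ by Lemma 3, and the $c_i$ are smooth. Hence the derivative of $\Phi$ can only jump downwards. The function in the lemma is therefore concave on every segment in $\mathcal P$. □

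## 4 A Matching Hardness Result

We state the lower bound for $\varepsilon$-truthful mechanisms. For $\varepsilon=0$, read $\log(1/\varepsilon)$ as $\infty$.

**Theorem 2.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. For every $r\ge1$ there is a constant $c_r>0$ such that the following holds for every fixed $m\ge4$ and $\varepsilon\in[0,\frac12]$.*

*(a) No efficient MIDR mechanism for $m$ facilities has ratio $c_r(\log\log m)^r$, whatever the ownership structure.*

*(b) No efficient $\varepsilon$-truthful mechanism for $m$ facilities and a single owner has ratio $c_r\min\{\log\log m,\log(1/\varepsilon)\}^r$.*

The notation of this section is independent of that of Section 3.

### 4.1 Amplification Along a Tree of Facilities

The hardness comes from the set systems in the next lemma, which is proved in Section 4.2. Informally, it is hard to distinguish a system with an exact cover from one in which every valuable fractional packing is noticeably non-constant on its blocks.

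**Lemma 4.** *There is an integer $C=C(r)\ge1$ with the following property. For every integer $\lambda\ge2$, put $M=2^{C\lambda}$ and $p=2\lambda^{-r}$. There are an integer $K$ and a polynomial-time map from 3SAT formulas to a set $X$ with an indexed family of blocks $B\subseteq X$, such that:*

1. *Every block has $K$ points and a color in $\mathbb Z_M$. Blocks of the same color are disjoint.*
2. *If the formula is satisfiable, some of the blocks partition $X$.*
3. *Suppose that the formula is unsatisfiable. Let $z_B:B\to[0,1]$ be functions with $\sum_{B\ni\omega}z_B(\omega)\le1$ for every $\omega\in X$, and let $y_B$ be the average of $z_B$ over $B$. For $\omega$ uniform in $X$, put*
$$H=\mathbf E_\omega\sum_{B\ni\omega}y_B^k,\qquad W=\mathbf E_\omega\sum_{B\ni\omega}z_B(\omega)^k.$$
*Then $W\ge H+(H-p)/M$.*

Incentives enter only through the following form of weak monotonicity. We write $\mathcal M(f)$ for the random output of a mechanism $\mathcal M$ on the game with welfare function $f$.

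**Lemma 5.** *Let $\mathcal M$ be MIDR, or $\varepsilon$-truthful for a single owner. Let $f,f'$ be welfare functions on the same players and facilities, with values in $[0,1]$. For rational $t>0$ and $R\ge1$,*
$$\mathbf E\,f\big(\mathcal M(Rtf)\big)\ge\mathbf E\,f\big(\mathcal M(tf')\big)-\frac1R-2\varepsilon.$$

*Proof.* For MIDR mechanisms, this holds by definition, even without the error terms. For a single owner, let $s=\mathcal M(Rtf)$ and $s'=\mathcal M(tf')$. Add the incentive constraint of type $Rtf$ against the report $tf'$ to that of type $tf'$ against the report $Rtf$. The payments cancel, and
$$Rt\,\mathbf E[f(s)-f(s')]\ge t\,\mathbf E[f'(s)-f'(s')]-\varepsilon(Rt+t)\ge-t-2\varepsilon Rt.$$
Divide by $Rt$. □

*Proof (of Theorem 2).* In part (a), set $\varepsilon=0$. For an integer $\lambda\ge2$, take $M,p,K$ from Lemma 4 and put
$$\Delta=p/M,\qquad L=\lceil3/\Delta\rceil,\qquad R=\lceil16/\Delta\rceil.$$
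There is a constant $C'=C'(r)$ such that $\log\log(M^L)\le C'\lambda$ and $\log(32/\Delta)\le C'\lambda$ for all $\lambda\ge2$. Choose
$$\lambda=\big\lfloor\min\{\log\log m,\log(1/\varepsilon)\}/C'\big\rfloor,\qquad c_r=(2C')^{-r}/6.$$
If $\lambda<2$, the ratio in the theorem is below $1$ and there is nothing to prove. Otherwise $M^L\le m$, $\varepsilon\le\Delta/32$, and that ratio is at most $\lambda^r/6=1/(3p)$. We show that a mechanism $\mathcal M$ as in the theorem, with ratio $1/(3p)$, decides 3SAT.

Given a formula, construct the set system of Lemma 4 and take $n=|X|(KM)^L$ players. Identify $M^L$ of the facilities with the words in $\mathbb Z_M^L$. The remaining facilities have no value. For a word $a$ of length at most $L$, let $E_a$ be the set of facilities with prefix $a$. For a non-empty set $Y\subseteq N$, define
$$f_{Y,a}(s)=\frac{|Y|}n\sum_{e\in E_a}\Big(\frac{|Y\cap S_e|}{|Y|}\Big)^k.$$
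The number $|Y\cap S_e|^k$ counts the $k$-tuples from $Y$ that lie in $S_e$. Hence $f_{Y,a}$ has the form (1) with non-negative weights.

*Easy games.* For $0\le d\le L$, a *pattern of depth $d$* is a partition of $N$ into *clouds* of size $K^d$, each carrying a word of length $d$, such that all words occur equally often. For a pattern $P$, let $f_P$ be the sum of $f_{Y,a}$ over its clouds $Y$ with their words $a$. Then $0\le f_P\le1$. The value $1$ is attained by placing each cloud on a single facility in its set $E_a$. Any two patterns of the same depth differ by a permutation of the players.

*Hard games.* For $1\le d\le L$, fix a pattern $P'$ of depth $d-1$. Each word $a$ of length $d-1$ is carried by $|X|(KM)^{L-d+1}$ clouds. Divide them into $(KM)^{L-d+1}$ copies of $X$, with one cloud for each point. Give each of these copies a *shift* in $\mathbb Z_M$, using all shifts equally often.

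In a copy with word $a$ and shift $j$, every block $B$ corresponds to a union of $K$ clouds, which has $K^d$ players. Give this union the word $a(B)$ obtained by appending $\mathrm{color}(B)+j$ to $a$. Let $g_d$ be the sum of $f_{Y,a(B)}$ over all these unions $Y$, in all copies. We claim that the following hold for every profile:

- (i) $0\le g_d\le f_{P'}\le1$.
- (ii) If the formula is satisfiable, then $g_d\ge f_P$ for a fixed pattern $P$ of depth $d$.
- (iii) If it is unsatisfiable, then $f_{P'}\ge g_d+(g_d-p)/M$.

For (ii), take the same exact cover in every copy. Its unions partition $N$. Because the shifts are equidistributed, all words of length $d$ occur equally often. The unions thus form a pattern $P$, and every term of $f_P$ is a term of $g_d$.

For (i) and (iii), fix a profile and a copy with word $a$. Let $q_e(\omega)$ be the fraction of the cloud $\omega$ that is placed on $e$. The values of $f_{P'}$ and $g_d$ are the averages, over all copies, of
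$$\hat f=\mathbf E_\omega\sum_{e\in E_a}q_e(\omega)^k,\qquad\hat g=\frac K{|X|}\sum_B\sum_{e\in E_{a(B)}}\big(\mathbf E_{\omega\in B}\,q_e(\omega)\big)^k.$$
For $\omega\in B$, let $z_B(\omega)$ be the $\ell_k$-norm of the vector $(q_e(\omega))_{e\in E_{a(B)}}$. The blocks containing $\omega$ have distinct colors, so their sets $E_{a(B)}$ are disjoint subsets of $E_a$. It follows that $\sum_{B\ni\omega}z_B(\omega)\le1$ and, in the notation of Lemma 4, that $W\le\hat f$.

The triangle inequality for the $\ell_k$-norm gives $\hat g\le H$, and Jensen's inequality gives $H\le W$. This proves (i). If the formula is unsatisfiable, Lemma 4 gives
$$\hat f\ge W\ge H+\frac{H-p}M\ge\hat g+\frac{\hat g-p}M.$$
Averaging over the copies proves (iii).

*The test.* Apply a uniformly random permutation to the players. Then $P'$, and the pattern $P$ in (ii), are uniformly random patterns of their respective depths. Define
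$$F_d=\mathbf E\,f_P\big(\mathcal M(R^{2(L-d)}f_P)\big),\qquad G_d=\mathbf E\,g_d\big(\mathcal M(R^{2(L-d)+1}g_d)\big),$$
where $P$ is a uniformly random pattern of depth $d$ and $g_d$ is randomly permuted. All these numbers lie in $[0,1]$. The ratio of $\mathcal M$ gives $F_L\ge3p$. The error in Lemma 5 is $1/R+2\varepsilon\le\Delta/8$.

If the formula is satisfiable, apply Lemma 5 with $f=g_d$ and $f'=f_P$. Together with (ii), it gives
$$G_d\ge F_d-\Delta/8\qquad\text{for all }d\in[L].\tag{8}$$
If it is unsatisfiable, apply Lemma 5 with $f=f_{P'}$ and $f'=g_d$. Together with (iii), it gives
$$F_{d-1}\ge G_d+(G_d-p)/M-\Delta/8\qquad\text{for all }d\in[L].\tag{9}$$
We claim that in this case
$$G_d<F_d-\Delta/2\qquad\text{for some }d\in[L].\tag{10}$$
Suppose not. Whenever $F_d\ge3p$, we then have $G_d\ge2p$, so (9) yields $F_{d-1}\ge F_d+3\Delta/8$. Induction from $d=L$ gives $F_0\ge3L\Delta/8>1$, a contradiction.

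Each $F_d$ and $G_d$ can be estimated within $\Delta/16$ by running $\mathcal M$ on polynomially many random games. Generating these games does not require a satisfying assignment. The estimates distinguish (8) from (10) with high probability. By Markov's inequality, we may stop the computation after polynomially many steps. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. □

### 4.2 Construction of the Set System

We use the following standard consequence of the PCP theorem [2] and parallel repetition [18], in the regular form of [13]. A *label cover instance* is a simple bipartite graph with sides $V,U$, alphabets $\Sigma_V,\Sigma_U$, and a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ for each edge. A labeling satisfies the edge $vu$ if $\pi_{vu}$ maps the label of $v$ to the label of $u$.

For every $\eta\in(0,\frac12]$, a 3SAT formula of size $n_0$ can be transformed in time $n_0^{O(\log(1/\eta))}$ into an instance with these properties:

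- All vertices of $V$ have degree $d_V$, and all vertices of $U$ have degree $d_U$.
- The numbers $d_V,d_U,|\Sigma_V|,|\Sigma_U|$ depend only on $\eta$ and are at most $\eta^{-O(1)}$.
- If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction of them.

*Proof (of Lemma 4).* Put $t=2\lambda$ and $\xi=2^{-4(k+3)\lambda}/\lambda$. Take a label cover instance with $\eta=\xi/(64\lambda^9)$.

The points of $X$ are the tuples $\omega=(u,v_1,\dots,v_t,\chi)$, where $u\in U$, the $v_i$ are neighbors of $u$ (repetitions are allowed), and $\chi:\Sigma_U\to[t]$. For $v\in V$ and $\ell\in\Sigma_V$, define the block
$$B(v,\ell)=\{\omega:\ u\text{ is adjacent to }v\text{ and }v_{\chi(\pi_{vu}(\ell))}=v\}.$$
Each block has $K=d_Vd_U^{t-1}t^{|\Sigma_U|}$ points, and $|X|=K|V|$.

Two blocks can meet only if their vertices have a common neighbor. A greedy coloring therefore needs at most $|\Sigma_V|d_Vd_U=2^{O(\lambda)}$ colors. This gives property 1 for $C$ large enough.

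Suppose that a labeling $\ell(\cdot)$ satisfies all edges. A point $\omega$ then lies in $B(v,\ell(v))$ exactly when $v=v_{\chi(\ell(u))}$. These blocks partition $X$, which gives property 2.

We turn to property 3. For $y,z\ge0$,
$$z^k-y^k-ky^{k-1}(z-y)=(z-y)^2\sum_{i=0}^{k-2}(i+1)y^iz^{k-2-i}\ge y^{k-2}(z-y)^2.$$
Since $z_B-y_B$ has mean zero on $B$, it follows that
$$W-H\ge\mathbf E_\omega\sum_{B\ni\omega}y_B^{k-2}\big(z_B(\omega)-y_B\big)^2.\tag{11}$$
In particular $H\le W\le1$. It thus suffices to show that $H>p$ implies $W-H\ge1/M$.

*Choosing a scale.* We have $H=\frac1{|V|}\sum_By_B^k$ and $\frac1{|V|}\sum_By_B\le1$. Blocks with $y_B<1/\lambda$ therefore contribute at most $\lambda^{-r}=p/2$ to $H$. For $j\ge0$, let $\nu_j=|\{B:y_B\ge2^j/\lambda\}|/|V|$. Then
$$\sum_{j\ge0}\nu_j\,(2^{j+1}/\lambda)^k>\lambda^{-r}=\sum_{j\ge0}2^{-(j+1)}\lambda^{-r}.$$
So $\nu_j>\lambda2^{-(j+1)(k+1)}$ for some $j$. Fix this $j$ and put
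$$\nu=\nu_j,\qquad b=2^j/\lambda,\qquad h=\lceil2/b\rceil,\qquad q=2^{-(j+1)(k+1)-2}.$$
Then $\nu>4\lambda q>0$, and hence $1/\lambda\le b\le1$. Consequently $2\le h\le t$ and $h+1\le4\lambda/2^j$. Since $\log(1/q)\le2^j(k+3)$, we obtain
$$q^{h+1}/\lambda\ge\xi.\tag{12}$$

Call a block *heavy* if $y_B\ge b$, and let $Z(\omega)$ count the heavy blocks containing $\omega$. At most $h-1$ of them have $z_B(\omega)>b/2$. Each of the others contributes at least $b^k/4$ to the sum in (11). With $\psi(z)=\max\{0,z-h+1\}$, this gives
$$W-H\ge\frac{\mathbf E\,\psi(Z)}{4\lambda^k}.\tag{13}$$

*Passing to independent variables.* Let $I_v=\{\ell:B(v,\ell)\text{ is heavy}\}$. The average size of these lists is $\nu$. A vertex $v$ occurs in at most $tK$ points, so $\sum_\ell y_{B(v,\ell)}\le t$. Hence $|I_v|\le t/b\le2\lambda^2$. We can write
$$Z=\sum_{i=1}^tZ_i,\qquad Z_i=|\{\ell\in I_{v_i}:\chi(\pi_{v_iu}(\ell))=i\}|.$$
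Define $\tilde Z_i$ in the same way, but with an independent uniform function $\chi_i$ for each $i$, and let $\tilde Z=\sum_i\tilde Z_i$. If the sets $\pi_{v_iu}(I_{v_i})$ are pairwise disjoint, then $Z$ and $\tilde Z$ have the same distribution given $u,v_1,\dots,v_t$.

For $i\ne i'$, the two corresponding sets intersect with probability at most $(2\lambda^2)^2\eta$. To see this, label each $v$ with a uniform element of $I_v$. Independently, label each $u$ with the projection of a uniform element of the list of a uniform neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the intersection probability divided by $(2\lambda^2)^2$, and it is at most $\eta$.

There are at most $2\lambda^2$ pairs $\{i,i'\}$, and both $\psi(Z)$ and $\psi(\tilde Z)$ lie in $[0,4\lambda^3]$. Therefore
$$\mathbf E\,\psi(Z)\ge\mathbf E\,\psi(\tilde Z)-32\lambda^9\eta=\mathbf E\,\psi(\tilde Z)-\xi/2.\tag{14}$$

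*Bounding the overload from below.* Let $\nu(u)$ be the average list size among the neighbors of $u$. By regularity, its mean over $u$ is $\nu$, and it never exceeds $2\lambda^2$. So $\nu(u)\ge\nu/2$ with probability at least $\nu/(4\lambda^2)\ge q/\lambda$.

Given such a vertex $u$, the $\tilde Z_i$ are independent non-negative integer variables with mean $\nu(u)/t\ge q$. As $\psi$ is convex, $\psi(z+\tilde Z_i)\ge\psi(z)+\tilde Z_i(\psi(z+1)-\psi(z))$ for every $z$. As $\psi$ is non-decreasing, this implies
$$\mathbf E[\psi(z+\tilde Z_i)\mid u]\ge(1-q)\psi(z)+q\psi(z+1).$$
We may thus replace the $\tilde Z_i$, one at a time, by independent Bernoulli variables of mean $q$ without increasing the expectation. The first $h$ of these variables all equal $1$ with probability $q^h$, and then $\psi\ge1$. By (12),
$$\mathbf E\,\psi(\tilde Z)\ge q^{h+1}/\lambda\ge\xi.$$
Combining this with (13) and (14) gives $W-H\ge\xi/(8\lambda^k)$. This is at least $2^{-C\lambda}=1/M$ for $C$ large enough. □

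## 5 Variations on the Problem

We apply the two constructions to three related settings.

**Approximate Truthfulness.** If small gains from lying are tolerated, the ratio can be made independent of $m$.

**Proposition 1.** *Fix $r$ and $\varepsilon\in(0,\frac12]$. For every ownership structure there is an efficient $\varepsilon$-truthful mechanism with ratio $O(\min\{\log\log m,\log(1/\varepsilon)\}^r)$. For a single owner, this is optimal up to a factor depending only on $r$, unless $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* By Theorems 1 and 2, it remains to achieve ratio $O(\log^r(1/\varepsilon))$. Use Algorithm 1 with the same $\tau$ and $\sigma$, but with $\lambda=\lceil\log(4k/\varepsilon)\rceil$ and the corresponding $\delta$ and $\beta$. Then $\beta\le\varepsilon/4$, and Lemma 1 remains valid.

Define *ideal* values by replacing each $\Phi_{T,e}$ with $\Phi_{T,e}/G_{T,e}$. The proof of Lemma 2 applies to these functions with $G\equiv1$, and it then does not need (3). As in Theorem 1, we can run ROUND exactly on a maximizer of the ideal welfare. Every expected value lies between $1-\beta$ times the ideal value and the ideal value. The ratio is therefore $O(\lambda^r)$.

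We charge the VCG payments for the ideal values, in expectation. Each payment is computable to any precision and lies between $0$ and the total reported weight. We can thus implement it by charging that total weight with the appropriate probability, sampled as in Theorem 1.

A truthful report maximizes an agent's ideal payoff, and the actual expected payoff never exceeds the ideal one. The gain from lying is hence at most the difference between the ideal and actual values under a truthful report. This difference is at most $\beta/(1-\beta)\le\varepsilon$ times the actual expected value. □

**Dependence on the Number of Players.** Theorem 2 fixes $m$ and lets $n$ grow. The reduction also works when both grow.

**Proposition 2.** *Fix $r$, and assume that 3SAT on formulas of size $n_0$ has no bounded-error randomized algorithm with running time $n_0^{O(\log\log n_0)}$. Then no efficient MIDR mechanism, and no efficient truthful mechanism for a single owner, has ratio $o((\log\log n)^r)$ on all games with $m\le n$.*

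*Proof.* In Section 4, each of $\log K$, $M$, $L$, $R$ and $1/\Delta$ is at most $2^{O(\lambda)}$. Take $\lambda=\lfloor\gamma\log\log n_0\rfloor$ for a sufficiently small constant $\gamma>0$. Then $K(KM)^L\le n_0$ for large $n_0$. With $m=M^L$, we get
$$m\le n=K|V|(KM)^L\le n_0^{O(\log\log n_0)}.$$
The test runs in time $n_0^{O(\log\log n_0)}$. Since $\log\log n=O(\lambda)$, a ratio of $o((\log\log n)^r)$ is eventually below $\lambda^r/6$. The test then decides 3SAT. □

**Combinatorial Auctions.** In the model of [1], there are $n$ goods and $m$ bidders. Bidder $e$ has a *hypergraph valuation of rank $k$*: its value for a bundle $S$ is $\sum_{T\subseteq S,\,1\le|T|\le k}w_{T,e}$, with $w_{T,e}\ge0$. This is the ownership structure in which agent $e$ owns all values that refer to facility $e$. Theorem 1 and Theorem 2(a) give the following.

**Corollary 1.** *For fixed $k\ge2$, combinatorial auctions with $m$ bidders and hypergraph valuations of rank $k$ admit an efficient truthful MIDR mechanism with ratio $O((\log\log m)^{k-1})$. Unless $\mathsf{NP}=\mathsf{RP}$, every efficient MIDR mechanism has ratio $\Omega((\log\log m)^{k-1})$.*

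When the number of bidders is polynomial in the number of goods, this improves the ratio $O(\log^kn)$ of [1] to $O((\log\log n)^{k-1})$. The lower bound holds although demand queries for these valuations can be answered in polynomial time [1]. It makes no claim about auctions that are not MIDR.
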